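# The Label Complexity of Improper Active Learning with Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the negative results for active learning with convex losses survive when the learner may output a function outside the class it competes with. For linear functions, log-concave marginals and bounded noise they do not, and we determine the minimax label complexity, up to constants, for a broad family of convex losses. For the logistic loss in dimension $d$, excess risk $\varepsilon$ takes $\Theta(d\log(1/\varepsilon)+\log^3(1/\varepsilon))$ labels, whereas proper active learners need $\Omega(1/\varepsilon^2)$ and passive learners need $\Omega(d/\varepsilon)$.

## 1 Introduction

Linear separators under a log-concave distribution are a standard example of the power of active learning. If the label noise is bounded, the number of labels needed for excess 0-1 risk $\varepsilon$ is nearly logarithmic in $1/\varepsilon$ (Balcan and Long, 2013). In practice, however, linear functions are usually fitted by minimizing a convex loss. When the task is to predict probabilities, that loss is also the measure of success.

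Hanneke and Yang (2010) showed that convex losses behave differently. They proved lower bounds of order $1/n$ on the excess risk after $n$ label requests, even under bounded noise. Their explanation is that noisy points far from the decision boundary drag the minimizer of a convex risk. The learner must therefore measure the noise on those points, and choosing its queries does not speed up that measurement.

Their theorems are stated for *proper* learners, which must output a member of the class. The restriction looks harmless, since the proof of their first theorem applies to improper learners as well. We ask whether it is harmless in the standard example above, and find that it can make an exponential difference. Let $T(s)$ be the margin at which the loss $\ell$ falls to $s$. We prove that the label complexity of improper active learning is, up to constant factors and a constant rescaling of $\varepsilon$,

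$$d\log\frac1\varepsilon+\int_\varepsilon^1 T(s)\,\ell(-T(s))\,\frac{ds}{s}.$$

For the logistic loss in a fixed dimension, the minimax excess risk is thus $\exp(-\Theta(n^{1/3}))$. In the same problem, no proper active learner beats $1/\sqrt n$ and no passive learner beats $1/n$. With no noise condition at all, the same order of labels gives logistic risk within a factor $1+\gamma$ of the best linear function, plus $\varepsilon$, for any fixed $\gamma>0$.

The intuition is that distant noisy points hurt the competitor more than they need to hurt the learner. To do well near its boundary a linear function must be steep, and it is then extremely confident on distant points. An improper learner can choose its confidence separately at each distance $r$ from the boundary, and confidence about $t=T(\varepsilon/r)$ is enough. If the noise rate at that distance is $\rho$, the noise costs the learner about $r\rho\,\ell(-t)$. A linear function either is more confident there and pays more, or has slope at most $t/r$ and pays about $r/t$ near its boundary. So the noise matters only when $\rho$ exceeds about $1/(t\,\ell(-t))$, and about $t\,\ell(-t)$ labels will then reveal it. Summing over dyadic distances gives the integral. Once found, the noise need not be measured precisely: under bounded noise, the best linear function wastes a constant fraction of its risk by being too cautious near its boundary.

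These results concern labels only. The marginal is known, unlabeled data are unlimited, and we make no claim about running time.

Section 2 sets up the model, and Section 3 reviews earlier work and collects tools. Section 4 proves the lower bounds, Section 5 the matching upper bound, and Section 6 the result for arbitrary noise. Section 7 discusses the assumptions.

## 2 Definitions and Notation

Let $(X,Y)$ take values in $\mathbb R^d\times\{-1,+1\}$, where $d\ge2$. The marginal $P$ of $X$ is fixed and *isotropic log-concave*: it has a log-concave density, mean zero and identity covariance. The risk of a function $f$ is $R(f)=\mathbb E[\ell(Yf(X))]$. We write $R(w)$ for the risk of $x\mapsto w\cdot x$, and $R^*=\inf_{w\in\mathbb R^d}R(w)$. For a unit vector $u$, let $h_u(x)=\operatorname{sign}(u\cdot x)$ and $\operatorname{er}(u)=\mathbb P(Y\ne h_u(X))$.

Fix $\eta\in(0,1/2)$. A label distribution has *$\eta$-bounded noise* if, for some unit vector $u^*$,

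$$\mathbb P(Y\ne h_{u^*}(x)\mid X=x)\le\eta\quad\text{for all }x.$$

An active learner sees the instances of an infinite i.i.d. sequence $(X_i,Y_i)$, sequentially requests at most $n$ labels, and outputs a function $\hat f:\mathbb R^d\to\mathbb R$. It may depend on $P$, $\ell$, $\eta$ and the target accuracy. By rejection sampling, it can draw labeled examples from any marginal with bounded density relative to $P$. It is *proper* if $\hat f$ always has the form $x\mapsto\hat w\cdot x$, and *passive* if it requests $Y_1,\dots,Y_n$.

The loss $\ell:\mathbb R\to[0,\infty)$ is convex, nonincreasing, and differentiable at $0$, with $\ell(0)=1$ and $\ell'(0)<0$. We assume that

$$\mu=\int_0^\infty\ell(t)\,dt<\infty,\qquad \ell(-t)\le e^{\lambda t}\ \text{ for some }\lambda>0\text{ and all }t\ge0.$$

Monotonicity and convexity give, for $t\ge0$ and $\theta\in[0,1]$,

$$t\,\ell(t)\le\mu,\qquad \ell(-t)\ge|\ell'(0)|\,t,\qquad \ell(-\theta t)\le1+\theta\,\ell(-t).\tag{1}$$

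Note also that $R^*\le R(0)=1$, and that $\operatorname{er}(w/\|w\|)\le R(w)$ for $w\neq0$. For $s,\varepsilon\in(0,1]$, define

$$T(s)=\min\{t\ge0:\ell(t)\le s\},\qquad\Psi(t)=t\,\ell(-t),\qquad I(\varepsilon)=\int_\varepsilon^1\Psi(T(s))\,\frac{ds}s.$$

No constant below, including those in $O(\cdot)$, depends on $d$, $P$ or $\varepsilon$.

### 2.1 Examples of Loss Functions

The following losses satisfy our assumptions. Here $\Phi$ is the standard normal distribution function.

| Loss | $\ell(t)$ | Order of $I(\varepsilon)$ |
|---|---|---|
| hinge, truncated quadratic | $(1-t)_+$, $(1-t)_+^2$ | $\log(1/\varepsilon)$ |
| probit | $-\log_2\Phi(t)$ | $\log^{5/2}(1/\varepsilon)$ |
| logistic | $\log_2(1+e^{-t})$ | $\log^3(1/\varepsilon)$ |
| exponential | $e^{-t}$ | $\varepsilon^{-1}\log(1/\varepsilon)$ |

The hinge loss is the easy case, because the Bayes classifier minimizes hinge risk over all functions and it suffices to learn that classifier. For the other losses, the best prediction at a point depends on the noise rate there.

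## 3 Known Results and Basic Tools

Beygelzimer, Dasgupta, and Langford (2009) and Koltchinskii (2010) give proper active learners for general losses. Sabato and Munos (2014) and Chaudhuri et al. (2015) use active sampling to improve the constant in a $1/n$ rate. Hanneke and Yang (2019) obtain large savings with a convex surrogate, but their guarantees are for the 0-1 risk. Subsampling gives relative-error guarantees for logistic regression, with sample sizes that depend on a parameter that diverges for nearly separable data (Mai, Musco, and Rao, 2021).

Three lines of work are closer to ours. Zhou, Price, and Nguyen (2025) study well-specified active logistic regression, and exhibit exponential savings on a family of threshold problems whose domain grows with $1/\varepsilon$. Our problem stays fixed as $\varepsilon\to0$, and the model is misspecified. Puchkin and Zhivotovskiy (2021) obtain exponential savings against classes of binary classifiers by letting the learner abstain. Following Audibert (2007), they use the fact that an improper learner can have negative excess risk, and we borrow that idea. Finally, improper learning is known to improve the dependence on the norm bound in passive logistic regression (Hazan, Koren, and Levy, 2014; Foster et al., 2018), though the dependence on $1/\varepsilon$ stays polynomial.

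### 3.1 Log-Concave Distributions and Uniform Convergence

We use the following facts from Lovász and Vempala (2007) and Klivans, Long, and Tang (2009), as collected by Balcan and Long (2013). The density of $P$ is bounded away from zero on the ball of radius $1/9$ about the origin. Every one- or two-dimensional orthogonal projection of $P$ has density at least $c$ on the corresponding ball, and at most $Ce^{-c\|y\|}$ everywhere, for universal $c,C>0$.

Hence there is a universal $\beta\ge1$ such that, for all unit vectors $u,u'$:

**(P1)** The density of $|u\cdot X|$ is at most $\beta$, and is at least $1/\beta$ on $[0,1/\beta]$.

**(P2)** $\|u-u'\|/\beta\le P(h_u\ne h_{u'})\le\beta\|u-u'\|$.

**(P3)** If $r,\alpha>0$ and $\|v\|\le\alpha$, then
$$P\big(|u\cdot X|>r,\ |v\cdot X|\ge|u\cdot X|/2\big)\le\beta\alpha\, e^{-r/(\beta\alpha)}.$$

For (P2), integrate over the two wedges of disagreement. For (P3), take orthonormal coordinates $y_1=u\cdot x$ and $y_2$ in a plane containing $u$ and $v$. If $\alpha\le1/4$, the event implies $r<|y_1|\le4\alpha|y_2|$, so its probability is at most $\int_{|y|>r/(4\alpha)}8\alpha|y|\,Ce^{-c|y|}\,dy$, which is of the stated form. If $\alpha>1/4$, the exponential tail of $u\cdot X$ suffices.

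We also use the standard VC bound (see Devroye and Lugosi, 2001). Over a class of sets of VC dimension $O(d)$, the largest deviation between probabilities and their frequencies in $m$ samples has expectation $O(\sqrt{d/m})$. With probability at least $1-\delta$, it is $O(\sqrt{(d+\log(1/\delta))/m})$.

### 3.2 A One-Sided Bound for Estimating a Bernoulli Mean

The lower bounds of Hanneke and Yang (2010) come from the difficulty of estimating a Bernoulli mean. Far from the boundary, our learner only has to avoid underestimating one by more than a factor of two.

**Lemma 1.** *If $\hat\rho$ is the average of $m$ independent Bernoulli$(\rho)$ variables, then $\mathbb E[(\rho-2\hat\rho)_+]\le\min\{\rho,1/m\}$.*

*Proof.* The bound $\rho$ is immediate. For $\rho>0$ we have $(\rho-2\hat\rho)_+\le(\rho-\hat\rho)^2/\rho$, and the right side has mean $(1-\rho)/m$. ∎

### 3.3 The Norm of a Good Linear Function

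**Lemma 2.** *There are $c_1,C_1>0$, depending only on $\ell$, such that for every label distribution:*

*(a) $R(w)\ge c_1\min\{1,1/\|w\|\}$ for all $w$;*

*(b) for every $\sigma>R^*$, some $w$ has $R(w)\le\sigma$ and $\|w\|\le C_1/\sigma$.*

*Proof.* The loss is at least $1/2$ whenever $|w\cdot X|\le T(1/2)$, so (a) follows from (P1).

For (b), define $z_0$ by $\ell(-z_0)=2$, and put $C_1=8\beta(\mu+z_0)$. Take $w$ with $R(w)\le\sigma$. If $\|w\|>C_1/\sigma$, let $w'=\theta w$ have norm $C_1/(2\sigma)$, so that $0<\theta\le1/2$. With $Z=Yw\cdot X$,

$$\ell(\theta Z)\le\ell(|\theta Z|)+2\cdot\mathbb 1[|Z|\le z_0]+\tfrac34\ell(Z).$$

The first term covers $Z\ge0$ and the second covers $-z_0\le Z<0$. If $Z<-z_0$, then $\ell(\theta Z)\le(1+\ell(Z))/2\le\frac34\ell(Z)$. Taking expectations and using (P1), we get $R(w')\le\beta(\mu+z_0)/\|w'\|+\frac34\sigma=\sigma$. ∎

## 4 Lower Bounds for General Convex Losses

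For $A\ge1$, call a learner *$(A,\varepsilon)$-accurate* if $\mathbb E[R(\hat f)]\le AR^*+\varepsilon$ for every label distribution with $\eta$-bounded noise. The case $A=1$ is excess risk $\varepsilon$.

**Theorem 1.** *There are $c,C,\varepsilon_0>0$, depending only on $\ell,\eta,A$, such that for $\varepsilon\le\varepsilon_0$ the label budget $n$ of any $(A,\varepsilon)$-accurate learner satisfies:*

*(a) $n\ge c\,\Psi(c/\varepsilon)$, if the learner is proper;*

*(b) $n\ge c\,d/\varepsilon$, if the learner is passive;*

*(c) $n\ge c\,\big(d\log(1/\varepsilon)+I(C\varepsilon)\big)$, in all cases.*

By (1), the bound in (a) is $\Omega(1/\varepsilon^2)$ for every loss we consider. For the exponential loss it is $e^{\Omega(1/\varepsilon)}$. Part (b) and the first term of (c) follow from the counting arguments of Long (1995) and Kulkarni, Mitter, and Tsitsiklis (1993).

The remaining bounds make quantitative a remark of Hanneke and Yang (2010), that a learner guarding against the worst case is driven to search for noise. Let $\mathcal D_0$ be the noise-free distribution with $Y=\operatorname{sign}(x_1)$ when $X=x$. Every noise-free distribution has $R^*=0$, since $R(tu^*)\le\beta\mu/t$. By Markov's inequality, an $(A,\varepsilon)$-accurate learner therefore satisfies

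$$\mathbb P\big(R(\hat f)\le4\varepsilon\big)\ge3/4\quad\text{under }\mathcal D_0.\tag{2}$$

**Lemma 3.** *There are $t_0,c_2>0$, depending only on $\ell,\eta,A$, with the following property. Let $S\subseteq\{x:|x_1|\le r\}$ have probability $p\ge r/(2\beta)$, and let $t_0\le t\le\mu r/\varepsilon$. Suppose that under $\mathcal D_0$, with probability at least $3/4$, an $(A,\varepsilon)$-accurate learner has $|\hat f|\ge t$ on a subset of $S$ of mass at least $p/2$. Then its number $N$ of requests in $S$ satisfies $\mathbb E[N]\ge c_2\Psi(t)$ under $\mathcal D_0$.*

*Proof.* Put $\theta=1/(16A)$ and $\rho=273A^2\beta^2\mu/\Psi(t)$. Choose $t_0$ so that $t\geq t_0$ implies $\rho\le\eta$ and $\ell(-t)\ge1/\theta$. Suppose, for contradiction, that $\mathbb E[N]\le1/(4\rho)$.

Obtain $\mathcal D_\rho$ from $\mathcal D_0$ by flipping each label in $S$ independently with probability $\rho$. Run the learner under both distributions, with the same instances and random bits. The runs coincide unless a label requested in the noise-free run is flipped, which has probability at most $\rho\,\mathbb E[N]\le1/4$. So under $\mathcal D_\rho$, with probability at least $1/2$, we have $|\hat f|\ge t$ on half of $S$. Both labels have conditional probability at least $\rho$ on $S$, and hence

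$$\mathbb E[R(\hat f)]\ge\rho p\,\ell(-t)/4\quad\text{under }\mathcal D_\rho.$$

The linear function $x\mapsto\theta tx_1/r$ is at most $\theta t$ in absolute value on $S$. By (P1) and (1), under $\mathcal D_\rho$,

$$R^*\le\frac{\beta\mu r}{\theta t}+\rho p\,\ell(-\theta t)\le\frac{16A\beta\mu r}{t}+\frac{\rho p\,\ell(-t)}{8A}.$$

Accuracy and $\varepsilon\le\mu r/t$ now give $\rho p\,\ell(-t)/8\le17A^2\beta\mu r/t$. Since $p\ge r/(2\beta)$, this implies $\rho\Psi(t)\le272A^2\beta^2\mu$, a contradiction. ∎

*Proof of Theorem 1.* We begin with (a). By (2) and Lemma 2(a), under $\mathcal D_0$ a proper learner has $\|\hat w\|\ge c_1/(4\varepsilon)$ with probability at least $3/4$. Take $r=1/\beta$ and $S=\{|x_1|\le r\}$, so that $P(S)\ge1/\beta^2$. Let

$$t=\min\{c_1/(8\beta^3),\ \mu/\beta\}/\varepsilon.$$

On that event, $P(|\hat w\cdot X|<t)\le\beta t/\|\hat w\|\le1/(2\beta^2)$. For small $\varepsilon$, Lemma 3 applies and gives $n\ge c_2\Psi(t)$.

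For the counting bounds, let $V$ be a maximal set of unit vectors with pairwise distances greater than $4\beta\varepsilon$. Its projection onto $d-1$ coordinates is a $4\beta\varepsilon$-cover of the unit ball, so $|V|\ge(4\beta\varepsilon)^{-(d-1)}$. For each noise-free target $u^*\in V$, the output satisfies $P(h_{u^*}\hat f\le0)\le R(\hat f)\le2\varepsilon$ with probability at least $1/2$. By (P2), no function does so for two targets. Hence, on average over the instances and random bits, the targets in $V$ produce at least $|V|/2$ distinct outputs.

An active learner has at most $2^n$ such outputs, so

$$n\ge(d-1)\log_2\frac1{4\beta\varepsilon}-1.\tag{3}$$

A passive learner has at most as many outputs as there are homogeneous linear dichotomies of $n$ points. This is at most $2(en'/(d-1))^{d-1}$, where $n'=\max\{n,d-1\}$ (Cover, 1965). Thus $n'\ge(d-1)/(16e\beta\varepsilon)$, which gives (b) for small $\varepsilon$.

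For (c), consider each $k\ge0$ with $s_k=16\beta^22^k\varepsilon<1$. Put $r=2^{-k}/\beta$ and $S=\{r/2<|x_1|\le r\}$, so that $P(S)\ge r/(2\beta)$. On the event in (2), the loss exceeds $s_k$ on a set of mass at most $4\varepsilon/s_k=r/(4\beta)$. Everywhere else, $|\hat f|\ge T(s_k)$. Also $T(s_k)\le\mu/s_k\le\mu r/\varepsilon$ by (1). So Lemma 3 applies whenever $T(s_k)\ge t_0$. The sets $S$ are disjoint for different $k$, and therefore

$$n\ge c_2\sum_{k:\,s_k<1}\big(\Psi(T(s_k))-\Psi(t_0)\big)\ge c_2\big(I(16\beta^2\varepsilon)-\Psi(t_0)\log_2(1/\varepsilon)\big).$$

Adding a sufficiently large multiple of (3) proves (c). ∎

## 5 An Optimal Improper Learner under Bounded Noise

**Theorem 2.** *There are $c,C>0$, depending only on $\ell$ and $\eta$, such that for every $\varepsilon\le1/2$ some active learner requests at most $C\big(d\log(1/\varepsilon)+I(c\varepsilon)\big)$ labels and, for every label distribution with $\eta$-bounded noise, satisfies*

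$$\mathbb E[R(\hat f)]\le(1-c)R^*+\varepsilon.$$

This matches Theorem 1(c). In particular, $O(\log(1/\varepsilon))$ labels suffice in a fixed dimension if and only if $T$ is bounded, that is, if and only if $\ell$ vanishes at some finite margin.

The learner first finds a direction $u$, and then chooses its confidence at each distance from the hyperplane $u\cdot x=0$. We start with the second stage, which carries most of the proof and needs no noise condition. Binning the scores of a classifier is a familiar way to recalibrate it (Zadrozny and Elkan, 2001), and Daniely (2015) fits a separate predictor near the boundary for the 0-1 loss.

### 5.1 Choosing the Confidence

This stage receives a unit vector $u$, an accuracy $\varepsilon\le1/2$, and constants $H,M\ge1$. Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $r_k=2^{-k}$. Define the *shells*

$$S_0=\{|u\cdot x|>1\},\qquad S_k=\{r_k<|u\cdot x|\le2r_k\}\quad(1\le k\le J).$$

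Their masses satisfy $p_k=P(S_k)\le\beta r_k$, and we skip any shell of mass zero. With $\tau_{-1}=0$, define confidence caps and sample sizes by

$$\tau_k=\max\big\{1,\ T(2^{k/2}\varepsilon),\ \tau_{k-1}/\sqrt2\big\},\qquad n_k=\lceil M(d+\Psi(\tau_k))\rceil.$$

Write $\xi=\mathbb 1[Y\ne h_u(X)]$ and $\chi(a)=\ell(-a)-\ell(a)$. The function $\chi$ is continuous and increasing, with $|\chi(a)|\le\ell(-|a|)$. Predicting $h_u(X)\,a$ incurs loss $\ell(a)+\xi\chi(a)$.

Let $\mathcal G$ be the class of clipped functions

$$g(x)=\min\big\{\max\{h_u(x)\,v\cdot x,\ b\},\ H\big\},\qquad v\in\mathbb R^d,\ b\in[-H,H].$$

For each $k$, the learner draws $n_k$ labeled examples from $P$ conditioned on $S_k$. Let $\mathbb E_k$ denote expectation conditional on $X\in S_k$, and let $\hat{\mathbb E}_k$ denote the average over this sample. Put $\rho_k=\mathbb E_k[\xi]$ and $\hat\rho_k=\hat{\mathbb E}_k[\xi]$. The learner scores two kinds of candidates:

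- a constant $t\in[0,\tau_k]$ has score $\ell(t)+2\hat\rho_k\chi(t)$;
- a function $g\in\mathcal G$ has score $\mathbb E_k[\ell(g)]+\hat{\mathbb E}_k[\xi\chi(g)]$.

The term $\mathbb E_k[\ell(g)]$ depends only on $P$. The learner picks a candidate $\hat a_k$ whose score is within $\varepsilon$ of the infimum. It outputs $\hat f=h_u\hat a_k$ on $S_k$, and $\hat f=0$ off the shells.

**Lemma 4.** *For each $\gamma\in(0,1]$ there are $H,M$, depending only on $\ell$ and $\gamma$, such that this stage requests $O(d\log(1/\varepsilon)+I(\varepsilon/2))$ labels and has the following guarantee. For every label distribution and every $u$, with $R_u=\inf_{g\in\mathcal G}R(h_ug)-\ell(H)$,*

$$\mathbb E\big[(R(\hat f)-R_u)_+\big]\le\gamma\big(R^*+\operatorname{er}(u)\big)+7\beta\varepsilon.$$

*Proof.* Since $\Psi(t/\sqrt2)\le\Psi(t)/\sqrt2$, we have

$$\Psi(\tau_k)\le\Psi(1)+\Psi(T(2^{k/2}\varepsilon))+\Psi(\tau_{k-1})/\sqrt2.$$

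Summing over $k$ and using that $\Psi\circ T$ is nonincreasing gives $\sum_k\Psi(\tau_k)=O(J+I(\varepsilon/2))$. This proves the label bound.

For the risk bound, put $\sigma=R^*+\operatorname{er}(u)+\varepsilon$ and $\delta=\gamma/11$. We will choose constants $\theta,K,H,M$ in that order, each depending only on $\ell$ and $\gamma$. Call a shell *near* if $r_k\le K\sigma$, and *far* otherwise. Put $t_k=\theta r_k/\sigma$.

*Step 1: noise in the far shells is cheap at confidence $t_k$.* We claim that for small $\theta$, and then all sufficiently large $K$,

$$\Gamma:=\sum_{k\text{ far}}p_k\rho_k\,\ell(-t_k)\le\delta\sigma.\tag{4}$$

Let $K\ge1/c_1$. We may assume a far shell exists, so that $\sigma<1/K\le c_1$. Take $w$ with $R(w)\le\sigma$. Lemma 2(a) gives $\|w\|\ge c_1/\sigma$. The direction $\bar w=w/\|w\|$ satisfies $P(h_{\bar w}\ne h_u)\le\operatorname{er}(\bar w)+\operatorname{er}(u)\le2\sigma$, so $\|\bar w-u\|\le2\beta\sigma$ by (P2). Let

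$$\mathcal B=\{x:|(\bar w-u)\cdot x|\ge|u\cdot x|/2\}.$$

On $S_k\setminus\mathcal B$ we have $h_u(x)\,w\cdot x\ge q_k$, where $q_k=c_1r_k/(2\sigma)$. Every example there with $\xi=1$ costs $w$ at least $\ell(-q_k)$, so

$$\sum_k\mathbb P(X\in S_k\setminus\mathcal B,\ \xi=1)\,\ell(-q_k)\le\sigma.$$

For far shells, $q_k\ge c_1K/2$. If $\theta\le c_1/2$, then (1) gives

$$\ell(-t_k)\le\Big(\frac{2\theta}{c_1}+\frac1{\ell(-c_1K/2)}\Big)\ell(-q_k).$$

Inside $\mathcal B$, we use (P3) and the growth bound on $\ell$. If $\lambda\theta\le1/(4\beta^2)$, these give

$$P(S_k\cap\mathcal B)\,\ell(-t_k)\le2\beta^2\sigma\, e^{-r_k/(4\beta^2\sigma)}.$$

Combining the last three displays,

$$\frac\Gamma\sigma\le\frac{2\theta}{c_1}+\frac1{\ell(-c_1K/2)}+2\beta^2\sum_{i\ge0}e^{-2^iK/(4\beta^2)}.$$

This proves (4). Fix such a $\theta$. Then fix $K\ge1/\theta$ large enough for (4) and for

$$\sum_{k\text{ far}}p_k\ell(t_k)\le\frac{\beta\sigma}\theta\sum_{k\text{ far}}t_k\ell(t_k)\le\frac{2\beta\sigma}\theta\int_{\theta K/2}^\infty\ell(t)\,dt\le\delta\sigma.\tag{5}$$

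Next fix $H\ge\theta K$ with $2\beta K\ell(H)\le\delta$.

*Step 2: comparison within each shell.* Define the estimation errors

$$U_k=(\rho_k-2\hat\rho_k)_+\,\ell(-\tau_k),\qquad W_k=\sup_{g\in\mathcal G}\big|\mathbb E_k[\xi\chi(g)]-\hat{\mathbb E}_k[\xi\chi(g)]\big|.$$

The conditional risk $R_k(a)=\mathbb E_k[\ell(a)+\xi\chi(a)]$ of any candidate exceeds its score by at most $U_k+W_k$. Fix $g\in\mathcal G$. Comparing $\hat a_k$ with $g$ in near shells, and with the constant $\min\{\tau_k,t_k\}$ in far shells, gives

$$R_k(\hat a_k)\le U_k+2W_k+\varepsilon+\begin{cases}R_k(g),&k\text{ near},\\ \ell(\tau_k)+\ell(t_k)+2\hat\rho_k\ell(-t_k),&k\text{ far}.\end{cases}$$

The loss of $h_ug$ is everywhere at least $\ell(H)$, and the near shells have total mass at most $2\beta K\sigma$. Hence

$$\sum_{k\text{ near}}p_kR_k(g)\le R(h_ug)-\ell(H)+\delta\sigma.$$

Also $\sum_kp_k\ell(\tau_k)\le\beta\varepsilon\sum_k2^{-k/2}\le4\beta\varepsilon$, and the region off the shells contributes at most $\beta\varepsilon$. Summing, using (5), and taking the infimum over $g$, we obtain

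$$(R(\hat f)-R_u)_+\le6\beta\varepsilon+2\delta\sigma+2\sum_{k\text{ far}}p_k\hat\rho_k\ell(-t_k)+\sum_kp_kU_k+2\sum_kp_kW_k.\tag{6}$$

The third term on the right has mean $2\Gamma\le2\delta\sigma$.

*Step 3: the errors $U_k$.* Since $U_k\le\rho_k\ell(-\tau_k)$, the far shells with $\tau_k\le t_k$ contribute at most $\Gamma$ to $\sum_kp_kU_k$.

Every other shell has $r_k/\tau_k\le K\sigma$. For a near shell this holds because $\tau_k\ge1$, and for a far shell because $\tau_k>\theta r_k/\sigma$ and $K\ge1/\theta$. By Lemma 1,

$$\mathbb E[p_kU_k]\le\frac{\beta r_k\,\ell(-\tau_k)}{n_k}\le\frac\beta M\cdot\frac{r_k}{\tau_k}.$$

As $\tau_{k+1}\ge\tau_k/\sqrt2$, the ratio $r_k/\tau_k$ falls by a factor of at least $\sqrt2$ with each $k$. Therefore

$$\mathbb E\Big[\sum_kp_kU_k\Big]\le\Gamma+4\beta K\sigma/M.$$

*Step 4: the errors $W_k$.* For $g\in\mathcal G$, each set $\{\chi(g)>z\}$ is empty, the whole space, or a halfspace in the feature vector $h_u(x)\,x$. Intersected with the fixed set $\{\xi=1\}$, these sets form a class of VC dimension at most $d+1$. Integrating the VC bound over $z$, and noting separately that $W_k\le\ell(-H)(\rho_k+\hat\rho_k)$, we get

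$$\mathbb E[W_k]\le\ell(-H)\min\{2\rho_k,\ C_0/\sqrt M\}$$

for a universal $C_0$. Shells with $t_k>H$ are far, and for them we use the first bound. The other shells have total mass at most $2\beta H\sigma/\theta$, and for them we use the second. Thus

$$\mathbb E\Big[2\sum_kp_kW_k\Big]\le4\Gamma+\frac{4\beta C_0H\ell(-H)}{\theta\sqrt M}\,\sigma.$$

Finally, fix $M$ so that the two terms containing it are each at most $\delta\sigma$. The right side of (6) then has mean at most $6\beta\varepsilon+11\delta\sigma=6\beta\varepsilon+\gamma\sigma$, which proves the lemma. ∎

### 5.2 Finding the Direction

The algorithm of Balcan and Long (2013) could serve as the first stage, at the price of an additive $\log^2(1/\varepsilon)$ for a guarantee in expectation. To keep the bound tight for every loss, we use a short rescaling argument in the style of Dunagan and Vempala (2008).

**Lemma 5.** *Under $\eta$-bounded noise, for $\varepsilon\le1/2$, $O(d\log(1/\varepsilon))$ labels suffice to find a unit vector $u$ with $\mathbb E[P(h_u\ne h_{u^*})]\le\varepsilon$.*

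*Proof.* Maintain an invertible matrix $L$, initially the identity, and let $z=L^\top u^*$. In each round, draw $O(d)$ labeled examples whose instances are distributed as $X=\|Q\|\,LQ/\|LQ\|$, where $Q$ is uniform on the ball of radius $1/9$. This distribution has bounded density relative to $P$.

The direction of $L^{-1}X$ is uniform on the sphere, and its label has $\eta$-bounded noise relative to the halfspace with normal $z$. A unit vector at angle $\phi$ from $z$ therefore has excess error at least $(1-2\eta)\phi/\pi$ on these transformed examples. By the VC bound, the empirical error minimizer $v$ is within angle $1/4$ of $z$ with conditional probability at least $7/8$. Call such a round *good*. End every round by replacing $L$ with $L(\mathrm{Id}-vv^\top/2)$.

No round increases $\|z\|$, and a good round multiplies $\|z\|^2$ by at most $\frac14+\frac34\cdot\frac1{16}<0.3$. By Azuma's inequality, with probability at least $1-e^{-m/32}$, at least $3m/4$ of the first $m$ rounds are good. Suppose this happens.

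Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $L$ after $m$ rounds. They are at most $1$ and have product $2^{-m}$, and $\sigma_d\le\|z\|$. Hence $\sigma_{d-1}\ge2^{-m}/\|z\|$. If $u$ is a left singular vector for $\sigma_d$, then

$$\sin\angle(u,u^*)\le\|z\|/\sigma_{d-1}\le2^m\|z\|^2\le(2\cdot0.3^{3/4})^m\le0.9^m.$$

Take $m=O(\log(1/\varepsilon))$ large enough that $e^{-m/32}\le\varepsilon/3$ and that, by (P2), one of $h_u,h_{-u}$ disagrees with $h_{u^*}$ on mass at most $\min\{\varepsilon/3,(1-2\eta)/4\}$. Its error is then bounded away from $1/2$. So $O(\log(1/\varepsilon))$ further random labels select it, except with probability $\varepsilon/3$. ∎

### 5.3 Beating the Best Linear Function

*Proof of Theorem 2.* Obtain $u$ from Lemma 5, put $\Delta=P(h_u\ne h_{u^*})$, and run the stage of Section 5.1 on fresh examples. We show that the benchmark $R_u$ is smaller than $R^*$ by a constant factor, up to terms of order $\varepsilon+\Delta$.

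At a point with noise rate $\nu\le\eta$, predicting $h_{u^*}(x)\,z$ has conditional risk $\varphi_\nu(z)=(1-\nu)\ell(z)+\nu\ell(-z)$. In terms of the one-sided derivatives of $\ell$, the left derivative of $\varphi_\nu$ at $b>0$ is at most

$$(1-\eta)\ell'_-(b)+\eta\,|\ell'_+(-b)|.$$

This tends to $(1-2\eta)\ell'(0)<0$ as $b\to0$. Fix $b\in(0,1]$ at which it is negative, and call its value $-\kappa$. Let $[z]=\min\{\max\{z,b\},H\}$. Then, for all $z$,

$$\varphi_\nu([z])\le\varphi_\nu(z)+\ell(H)-\kappa(b-z)_+.\tag{7}$$

For $z<b$ this is convexity. For $z>H$ it follows from $\varphi_\nu(H)\le\ell(H)+\nu\ell(-z)$. In between, $[z]=z$.

Let $\sigma=R^*+\varepsilon\le2$, and take $w$ from Lemma 2(b). Since $\|w\|\le C_1/\sigma$, (P1) gives

$$\frac{\kappa b}2\,P(|w\cdot X|\le b/2)\ge c_3\sigma$$

for some $c_3\in(0,1)$ depending only on $\ell$ and $\eta$. In particular, $c_3$ does not depend on $H$. Integrating (7) with $z=h_{u^*}(x)\,w\cdot x$ shows that the function $h_{u^*}(x)\,[h_{u^*}(x)\,w\cdot x]$ has risk at most $(1-c_3)\sigma+\ell(H)$.

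Replacing $u^*$ with $u$ turns this function into $h_ug$ for some $g\in\mathcal G$, and increases its risk by at most $\ell(-H)\Delta$. Thus

$$R_u\le(1-c_3)R^*+\varepsilon+\ell(-H)\Delta.$$

Since $h_{u^*}$ is a Bayes classifier, we also have $\operatorname{er}(u)\le\operatorname{er}(u^*)+\Delta\le R^*+\Delta$. Applying Lemma 4 conditionally on $u$, and using $\mathbb E[\Delta]\le\varepsilon$, we get

$$\mathbb E\big[(R(\hat f)-(1-c_3)R^*)_+\big]\le2\gamma R^*+(7\beta+2+\ell(-H))\,\varepsilon.\tag{8}$$

Take $\gamma=c_3/4$ and rescale $\varepsilon$ by a constant. ∎

The guarantee does not rely on lucky runs offsetting unlucky ones. For any fixed $\delta\in(0,1)$, take $\gamma=c_3\delta/4$ in (8), apply Markov's inequality, and rescale $\varepsilon$. The same order of labels then gives $R(\hat f)\le(1-c_3/2)R^*+\varepsilon$ with probability at least $1-\delta$.

Nor does it rely on the class being unbounded. Under a norm bound, finitely many labels remove the excess risk altogether.

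**Corollary 1.** *Let $R_B^*=\inf_{\|w\|\le B}R(w)$. For large $B$, the number of labels needed to guarantee $\mathbb E[R(\hat f)]\le R_B^*$ under $\eta$-bounded noise lies between $c(d\log B+I(C/B))$ and $C(d\log B+I(c/B))$. For the logistic loss it is $\Theta(d\log B+\log^3B)$. Passive learners need $\Omega(dB)$ labels.*

*Proof.* We have $R^*\le R_B^*$, and $R_B^*\ge c_1/B$ by Lemma 2(a). So the upper bound is Theorem 2 with $\varepsilon$ a small multiple of $1/B$. Lemma 2(b) gives $R_B^*\le R^*+C_1/B$, so the lower bounds are Theorem 1 with $A=1$ and $\varepsilon=C_1/B$. ∎

## 6 Arbitrary Label Noise

Without a noise condition, the best linear function may be optimal among all functions, so we cannot expect to beat it. We can still come within any constant factor.

**Theorem 3.** *For each $\gamma\in(0,1]$ there are $c,C>0$, depending only on $\ell$ and $\gamma$, such that for every $\varepsilon\le1/2$ some active learner requests at most $C\big(d\log(1/\varepsilon)+\log^2(1/\varepsilon)+I(c\varepsilon)\big)$ labels and, for every label distribution, satisfies*

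$$\mathbb E[R(\hat f)]\le(1+\gamma)R^*+\varepsilon.$$

For the probit, logistic and exponential losses the middle term is dominated, so the bound is optimal by Theorem 1(c). By Theorem 1(a), a proper learner needs $\Omega(1/\varepsilon^2)$ labels to achieve any constant factor.

*Proof of Theorem 3.* We replace the first stage with margin-based localization (Balcan, Broder, and Zhang, 2007; Awasthi, Balcan, and Long, 2017), and include its analysis for completeness.

Let $u^\circ$ minimize $\operatorname{er}$, and put $\nu=\operatorname{er}(u^\circ)\le R^*$. Let $\alpha_j=2^{1-j}$, and let $u_0$ be any unit vector. In round $j$, sample from $P$ conditioned on the band $|u_j\cdot x|\le K'\alpha_j$. Let $u_{j+1}$ minimize empirical error among unit vectors within $\alpha_j$ of $u_j$. Run $m=O(\log(1/\varepsilon))$ rounds, so that $\alpha_m\le\varepsilon$. For any constant $\zeta>0$, using $O(d+\log(1/\varepsilon))$ labels per round, with probability at least $1-\varepsilon$ all empirical errors in all rounds are within $\zeta$ of their conditional means.

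Suppose this holds and $\|u_j-u^\circ\|\le\alpha_j$. Inside the band, $u_{j+1}$ and $u^\circ$ disagree on mass at most $2\nu+2\zeta\beta K'\alpha_j$. Outside it, each disagrees with $u_j$ on mass at most $\beta\alpha_je^{-K'/\beta}$, by (P3). Choose universal constants $K'$ large and then $\zeta$ small. By (P2),

$$\|u_{j+1}-u^\circ\|\le2\beta\nu+\alpha_j/4,$$

which is at most $\alpha_{j+1}$ when $\alpha_j\ge8\beta\nu$.

Let $j$ be the first index with $\alpha_j<8\beta\nu$, or $m$ if that comes first. By induction $\|u_j-u^\circ\|\le\alpha_j$, and all later moves total at most $2\alpha_j$. So $u=u_m$ satisfies $\|u-u^\circ\|\le24\beta\nu+3\varepsilon$. Including the failure event,

$$\mathbb E[\operatorname{er}(u)]\le25\beta^2R^*+4\beta\varepsilon.$$

Now run the stage of Section 5.1. With $b=-H$, the functions $h_ug$ are the linear functions clipped to $[-H,H]$. Such clipping increases the loss by at most $\ell(H)$, so $R_u\le R^*$. Apply Lemma 4 with $\gamma/(26\beta^2)$ in place of $\gamma$, and rescale $\varepsilon$. ∎

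## 7 Discussion

Hanneke and Yang (2010) identified two costs of a convex loss: searching for distant noise, and measuring it. In our setting an improper learner avoids the need for precise measurement. It still has to search, and $I(\varepsilon)$ is the price. The proof of Theorem 1(c) shows that this price is paid even when the labels turn out to be noise-free.

Some assumption on the marginal and the class is necessary. A point mass gives a $1/n$ lower bound for improper learners with smooth strictly convex losses, by the first theorem of Hanneke and Yang (2010). The same argument applies if the class contains the constant functions, since the labels may then be independent of $X$. Our upper bound uses the fact that every competitor crosses zero in a region of substantial density, where bounded noise makes it underconfident.

We have not tracked the dependence on $\eta$ or $\gamma$, and we do not claim that parts (a) and (b) of Theorem 1 are tight. It remains to be seen how the label complexity changes under Tsybakov's noise conditions, where the gain in (7) weakens near the boundary, and whether the optimal number of labels can be achieved in polynomial time.
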